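\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\begin{document}

\title{EFX for Three Agents and Seven Chores:\\
Two Additive Agents Suffice, One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Additive Agents Suffice, One Does Not}
\institute{}
\maketitle

\begin{abstract}
Zhang proved with SMT solvers that three agents with additive costs always
have an EFX allocation of seven or eight chores. We ask how many of the agents
have to be additive when the others may have arbitrary monotone costs. For
three agents and goods, one additive agent is known to be enough. We show that
this is false for chores: there is an instance with three agents, one of them
additive, and seven chores that has no EFX allocation. The example is extremal
in two ways. EFX allocations always exist with one additive agent and six
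chores, and with two additive agents and seven chores. The second statement
strengthens Zhang's seven-chore theorem, and its proof needs no computer. For
every $n\geq3$, we further show that $n$ agents of whom at most two are not
additive are guaranteed an EFX allocation of $m$ chores if and only if
$m\leq2n$. With $2n+2$ chores, hence eight for three agents, existence fails
even if these two agents' costs are within a factor $1+\varepsilon$ of an
additive function.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An allocation of indivisible chores is envy-free up to any item (EFX) if every
agent, after dropping any one of its chores, finds what it has left no more
costly than the bundle of any other agent. Whether three agents with additive
costs always have such an allocation is open. Kobayashi, Mahara, and Sakamoto
\cite{KMS} proved existence for $n$ additive agents and $m\leq2n$ chores. Zhang
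\cite{Zhang} went past this bound for $n=3$ with computer-assisted proofs for
$m=7$ and $m=8$, and asked for an argument that works for every $m$.

For goods there is such an argument, and it needs very little additivity.
Akrami et al.\ \cite{AkramiSimpler} showed that three agents have an EFX
allocation of any number of goods as soon as one of them is additive; the other
two may have arbitrary monotone valuations. For chores, Christoforidis and
Santorinaios \cite{CS} gave a three-agent counterexample in which no agent is
additive. This paper is about the cases in between.

\subsection{Results}
\label{subsec:results}

All cost functions in this paper are monotone and vanish on the empty set. We
call an agent additive if its cost function is. Our main result is a
counterexample.

\begin{theorem}
\label{thm:lower}
For every $n\geq3$ and $m\geq2n+1$ there is an instance with $n$ agents and $m$
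chores that has no EFX allocation, in which $n-2$ agents have the same additive
cost function and the other two have submodular cost functions.
\end{theorem}

For $n=3$, this shows that both theorems of \cite{Zhang} fail if only one agent
is required to be additive, and that the theorem of \cite{AkramiSimpler} does
not hold for chores. With eight chores, an arbitrarily small departure from
additivity is enough.

\begin{theorem}
\label{thm:near}
For every $n\geq3$ and $\varepsilon>0$ there is an instance with $n$ agents and
$2n+2$ chores that has no EFX allocation, in which $n-2$ agents are additive
and the other two satisfy $f(S)\leq c_i(S)\leq(1+\varepsilon)f(S)$ for all sets
$S$, where $f$ is additive.
\end{theorem}

Theorem~\ref{thm:lower} uses as few chores as possible. For three agents and
seven chores, it also uses as many additive agents as possible.

\begin{theorem}
\label{thm:2n}
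Every instance with $n\geq3$ agents, at least $n-2$ of them additive, and at
most $2n$ chores has an EFX allocation.
\end{theorem}

\begin{theorem}
\label{thm:seven}
Every instance with three agents, at least two of them additive, and at most
seven chores has an EFX allocation.
\end{theorem}

Table~\ref{tab:summary} summarizes the consequences for three agents.

\begin{table}[t]
  \centering
  \caption{The largest number of chores for which three agents are guaranteed
  an EFX allocation.}
  \label{tab:summary}
  \small
  \begin{tabular}{@{}c@{\qquad}l@{\qquad}l@{}}
    \toprule
    Agents required to be additive & Chores & Source\\
    \midrule
    0 & exactly 5  & \cite{CS}\\
    1 & exactly 6  & Theorems~\ref{thm:lower} and~\ref{thm:2n}\\
    2 & at least 7 & Theorem~\ref{thm:seven}\\
    3 & at least 8 & \cite{Zhang}\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Approach}
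\label{subsec:approach}

The counterexample has $n-1$ large, three medium and $n-1$ tiny chores. The
large chores must go to different agents, so exactly one bundle $Y$ has none.
The owner of a large chore can take anything more only if it finds $Y$ at least
as costly as that chore. For the additive agents this requires two medium
chores in $Y$, and for the other two agents it requires a tiny chore in $Y$.
Neither group can absorb the remaining chores alone, so $Y$ has to meet both
requirements. The costs are chosen so that this too leads to a violation.

In the existence proofs, each additive agent sets aside a cheap chore. We
partition the other chores, and each additive agent then adds its chore to the
bundle it finds cheapest. For seven chores and two additive agents, only five
chores have to be partitioned, and we show that one of a few explicit
partitions succeeds.

\subsection{Related Work}
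\label{subsec:related}

\paragraph{Counterexamples.}
The example of \cite{CS} has three agents and six chores. Christoforidis
\cite{Christoforidis} derived versions of it with subadditive and with coverage
costs. No agent is additive in these instances, and we know of no earlier
three-agent counterexample with an additive agent. Our two non-additive agents
are modeled on those of \cite{CS,Christoforidis}, whose costs also jump on
certain agent-specific pairs of chores.

He and Tao \cite{HeTao} gave additive counterexamples for every $n\geq4$, with
more than $3n$ chores, and Qin et al.\ \cite{Qin} gave one with four agents and
ten chores. The idea of using $n-1$ large chores and one bundle that has to
fill the gap is due to He and Tao. That a monotone counterexample can be made
submodular was observed in \cite{AkramiNeedNot}.

\paragraph{Existence.}
Setting cheap chores aside and inserting them in reverse order is the method of
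\cite{KMS}. Theorem~\ref{thm:2n} combines it with the argument by which
\cite[Theorem~4]{CS} treats $n+2$ chores under monotone costs.
Lemma~\ref{lem:distinct} adapts the insertion lemma \cite[Lemma~4.2]{KMS},
which Zhang \cite{Zhang} uses in the same way to remove a shared cheapest
chore. We prove these steps in the form in which we need them.

Yin and Mehta \cite{YinMehta} also consider two additive agents and one
monotone agent. They allow any number of chores, but the additive agents must
rank the chores alike and find every pair costlier than every single chore.
Theorem~\ref{thm:seven} puts no condition on the additive costs. For three
additive agents, existence is also known when the cost matrix has rank at most
two \cite{ZhangRank}.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:lower} gives
the counterexamples, and Sections~\ref{sec:2n} and~\ref{sec:seven} give the
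existence proofs. Section~\ref{sec:discussion} states what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

The agents are $0,\ldots,n-1$, and $M$ is the set of $m$ chores. Agent $i$ has
a cost function $c_i\colon2^M\to\mathbb{R}_{\geq0}$ with $c_i(\varnothing)=0$
and $c_i(S)\leq c_i(T)$ for $S\subseteq T$. We abbreviate $S\cup\{g\}$,
$S\setminus\{g\}$ and $c_i(\{g\})$ to $S+g$, $S-g$ and $c_i(g)$. The function
$c_i$ is \emph{additive} if $c_i(S)=\sum_{g\in S}c_i(g)$, and \emph{submodular}
if $c_i(S+g)-c_i(S)\geq c_i(T+g)-c_i(T)$ whenever $S\subseteq T$ and
$g\notin T$.

A \emph{partition} of a set of chores consists of $n$ bundles, possibly empty.
An \emph{allocation} $X=(X_0,\ldots,X_{n-1})$ is a partition of $M$ in which
agent $i$ owns $X_i$.

\begin{definition}[EFX]
\label{def:efx}
Agent $i$ \emph{accepts} a bundle $A$ of a partition if $c_i(A-g)\leq c_i(B)$
for every $g\in A$ and every bundle $B$ of the partition. Otherwise it
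\emph{rejects} $A$. An allocation is \emph{EFX} if every agent accepts its own
bundle. A \emph{counterexample} is an instance without an EFX allocation.
\end{definition}

As in \cite{Zhang,CS}, the condition includes chores $g$ of cost zero.

\begin{lemma}[Acceptance]
\label{lem:accept}
Fix a partition and an agent $i$.
\begin{enumerate}
\item[(a)] Agent $i$ accepts every bundle with at most one chore, and every
  bundle that is cheapest for $i$.
\item[(b)] Agent $i$ accepts a bundle $\{g,g'\}$ if every other bundle contains
  a chore $h$ with $c_i(h)\geq\max\{c_i(g),c_i(g')\}$.
\item[(c)] An accepted bundle stays accepted when new chores are added to other
  bundles.
\item[(d)] Let $i$ be additive, let $Z$ be a cheapest bundle for $i$, and let
  $e$ be a new chore with $c_i(e)\leq c_i(g)$ for all $g\in Z$. After $e$ is
  added to $Z$, agent $i$ accepts $Z+e$.
\end{enumerate}
\end{lemma}

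\begin{proof}
Parts (a)--(c) follow from monotonicity. In (d), we have
$c_i(Z+e-g)\leq c_i(Z)$ for every $g\in Z+e$. \qed
\end{proof}

\begin{lemma}[Padding]
\label{lem:padding}
A counterexample with $m$ chores yields one with $m+1$ chores in which additive
agents stay additive.
\end{lemma}

\begin{proof}
Add a chore $d$ with $c_i(S+d)=c_i(S)$ for all $i$ and $S$. Deleting $d$ from
an EFX allocation of the new instance would give one of the old instance. \qed
\end{proof}

\section{More Than $2n$ Chores}
\label{sec:lower}

\subsection{The Instance}
\label{subsec:instance}

Let $n\geq3$. There are $2n+1$ chores: the \emph{large} chores
$a_1,\ldots,a_{n-2}$ and $b$, the \emph{medium} chores $u,v_1,v_2$, and $n-1$
\emph{tiny} chores.

All agents other than $1$ and $2$ have the same additive cost function $c$. A
large chore costs $8$, a medium chore costs $5$, and a tiny chore costs
$2/(n-1)$, so the tiny chores together cost $2$. For $n=3$ the costs are
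$8,8,5,5,5,1,1$.

Let $\{i,j\}=\{1,2\}$. The \emph{critical pairs} of agent $i$ are $\{b,v_i\}$
and the pairs consisting of $v_j$ and a tiny chore. The cost of a set is given
by the first line that applies:
\[
  c_i(S)=
  \begin{cases}
    4 & \text{if $S$ contains a critical pair of $i$,}\\
    3 & \text{if $S$ contains one of $a_1,\ldots,a_{n-2}$,}\\
    2 & \text{if $S$ contains $u$ and a tiny chore,}\\
    1 & \text{if $S$ contains $b$,}\\
    0 & \text{otherwise.}
  \end{cases}
\]
Each of the first four conditions passes to supersets, so $c_i$ is monotone.

\subsection{No Allocation Is EFX}
\label{subsec:noefx}

\begin{lemma}[Large chores]
\label{lem:large}
An allocation in which some bundle contains two large chores is not EFX.
\end{lemma}

\begin{proof}
The owner of that bundle can drop a chore and keep some $a_r$. If the
allocation is EFX, this agent therefore finds every bundle at least as costly
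as $a_r$. The $n-1$ large chores occupy at most $n-2$ bundles, so there are two
bundles without a large chore.

If the owner is additive, each of these two bundles must contain two medium
chores, since $5+2<8$. But there are only three medium chores. If the owner is
$i\in\{1,2\}$, each of the two bundles must have cost at least $3$, so each
must contain $v_j$. This is impossible as well. \qed
\end{proof}

\begin{lemma}[Remaining allocations]
\label{lem:remaining}
Let $X$ be an allocation in which no bundle contains two large chores. Then
$c_k(X_k-g)>c_k(X_\ell)$ for some agents $k,\ell$ and some medium or tiny chore
$g\in X_k$.
\end{lemma}

\begin{proof}
Suppose that there is no such violation. Exactly one bundle $Y$ has no large
chore. Call any other bundle \emph{loaded} if it contains something besides its
large chore, and let $B$ be the bundle containing $b$. We use two facts.
\begin{enumerate}
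\item[(i)] The owner of a loaded bundle finds every bundle at least as costly
  as its own large chore.
\item[(ii)] For $i\in\{1,2\}$, the bundle $X_i$ does not contain a critical
  pair of $i$ together with a further medium or tiny chore.
\end{enumerate}
Fact (i) follows by dropping a medium or tiny chore. If (ii) failed, dropping
the further chore would show that all $n\geq3$ bundles cost $4$ for agent $i$.
But every bundle of cost $4$ contains $v_1$ or $v_2$.

\smallskip\noindent\emph{Case 1: $Y$ contains no tiny chore.}
Then $c_1(Y)=c_2(Y)=0$, so by (i) neither agent $1$ nor agent $2$ owns a loaded
bundle. One of them does not own $Y$, and hence owns a single large chore. This
bundle costs $8$ for the additive agents. Every loaded bundle therefore has
exactly two chores, since otherwise its additive owner could drop a medium or
tiny chore and keep a cost above $8$. There are at most $n-2$ loaded bundles,
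so they cannot hold all $n-1$ tiny chores.

\smallskip\noindent\emph{Case 2: $Y$ contains at most one medium chore.}
Then $c(Y)\leq7$, so by (i) only agents $1$ and $2$ can own loaded bundles. At
least two medium chores lie outside $Y$, so $X_i$ is loaded for some
$i\in\{1,2\}$. By (i) we have $c_i(Y)\geq1$, and hence $Y$ contains $u$ or
$v_j$.

If $u\in Y$, then $c_1(Y)$ and $c_2(Y)$ are at most $2$. By (i), the only
loaded bundle is $B=X_i$. It contains $b$, $v_1$ and $v_2$, contrary to (ii).

If $v_j\in Y$, then $c_j(Y)=0$. By (i), the only loaded bundle is $X_i$, so it
contains $u$ and $v_i$. By (ii) it does not contain $b$. Hence it contains some
$a_r$, and $B=\{b\}$. Now $c_i(B)=1<3=c_i(a_r)$, contrary to (i).

\smallskip\noindent\emph{Case 3: $Y$ contains a tiny chore and at least two
medium chores.}
Suppose first that the owner of $Y$ is additive. After dropping a tiny chore it
keeps a cost of at least $10$. At most one medium chore lies outside $Y$, so
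one of the $n-1\geq2$ other bundles has none. That bundle also misses a tiny
chore, so it costs less than $8+2=10$. This is a violation.

So $Y=X_i$ for some $i\in\{1,2\}$. By (ii) we have $v_j\notin Y$, and hence
$u,v_i\in Y$. It follows that $c_i(B)\geq c_i(Y-v_i)=2$. Since $B$ contains
none of $u,v_i,a_1,\ldots,a_{n-2}$, it must contain $v_j$ and a tiny chore. The
pair $\{b,v_j\}$ is critical for $j$, so by (ii) the owner of $B$ is not $j$,
and is therefore additive. After dropping a tiny chore it keeps a cost of at
least $13$. The bundle containing $a_1$ has no medium chore and costs at most
$10$. This is again a violation. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:large} and~\ref{lem:remaining} the instance is a
counterexample, and Lemma~\ref{lem:padding} extends it to every $m\geq2n+1$.

It remains to make $c_1$ and $c_2$ submodular. For $i\in\{1,2\}$ put
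\[
  \rho_i(S)=(m+1)\,c_i(S)+|S|
  \qquad\text{and}\qquad
  \hat c_i(S)=1-2^{-\rho_i(S)}.
\]
The function $\rho_i$ takes integer values and increases whenever a chore is
added. Hence $\hat c_i$ is monotone, and for $S\subsetneq T$ and $g\notin T$,
\[
  \hat c_i(S+g)-\hat c_i(S)\geq2^{-\rho_i(S)-1}\geq2^{-\rho_i(T)}
  >\hat c_i(T+g)-\hat c_i(T).
\]
So $\hat c_i$ is submodular. For any two sets, $c_i(S)>c_i(T)$ implies
$\hat c_i(S)>\hat c_i(T)$. Replacing $c_i$ by $\hat c_i$ therefore preserves
every violation of EFX. \qed
\end{proof}

\subsection{Nearly Additive Costs}
\label{subsec:near}

\begin{proof}[of Theorem~\ref{thm:near}]
Add a chore $y$ to the instance of Section~\ref{subsec:instance}. Let $L$
consist of $y$ and the large chores, so that $|L|=n$, and let
$f(S)=|S\cap L|$. Give the additive agents and the agents $i\in\{1,2\}$,
respectively, the costs
\[
  c'(S)=20f(S)+c(S-y)
  \qquad\text{and}\qquad
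  c_i'(S)=f(S)\Bigl(1+\frac{\varepsilon}{4}\,c_i(S-y)\Bigr).
\]
Then $c'$ is additive, and $c_i'$ is monotone and lies between $f$ and
$(1+\varepsilon)f$.

Consider an allocation $X$. If some bundle contains two chores of $L$, another
bundle contains none. The latter costs at most $17$ under $c'$ and $0$ under
$c_i'$, so the owner of the former rejects its bundle. Otherwise every bundle
contains exactly one chore of $L$. Delete $y$ and take $k,\ell,g$ from
Lemma~\ref{lem:remaining}. As $g\notin L$, we have $f(X_k-g)=f(X_\ell)=1$, so
the violation persists under the new costs. \qed
\end{proof}

\section{At Most $2n$ Chores}
\label{sec:2n}

In this section $n\geq3$, agents $1$ and $2$ are arbitrary, and all other
agents are additive. The first lemma follows the argument for $n+2$ chores in
\cite{CS}.

\begin{lemma}[Initial partition]
\label{lem:initial}
Every set $R$ of $n+2$ chores has a partition in which the bundles with more
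than one chore can be given to distinct agents in $\{1,2\}$ who accept them.
\end{lemma}

\begin{proof}
Each agent $i\in\{1,2\}$ ranks the chores of $R$ by their individual costs,
breaking ties in a fixed way. Let $A_i$ be its two lowest and $D_i$ its three
lowest chores. We specify one triple or two pairs. All other chores become
singletons, which gives $n$ bundles.

Suppose that $D_1=D_2=D$, and let $d$ be the lowest chore of agent $1$ outside
$D$. If $c_1(P)\leq c_1(d)$ for every pair $P\subset D$, then agent $1$ accepts
the triple $D$. Otherwise choose a pair $P\subset D$ with $c_1(P)>c_1(d)$, and
give $P$ to agent $2$ and $(D\setminus P)+d$ to agent $1$. Agent $2$ accepts by
Lemma~\ref{lem:accept}(b). Agent $1$ keeps a cost of at most $c_1(d)$ after
dropping a chore, and every other bundle costs it at least that much.

Suppose now that $D_1\neq D_2$. If $A_1\not\subseteq D_2$, give $A_1$ to agent
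$1$, and give agent $2$ its two lowest chores in $R\setminus A_1$. These two
lie in $D_2$, while $A_1$ contains a chore outside $D_2$, so
Lemma~\ref{lem:accept}(b) applies to both agents. The case
$A_2\not\subseteq D_1$ is symmetric.

In the remaining case $A_1\cup A_2\subseteq D_1\cap D_2$, which has at most two
elements. Thus $A_1=A_2=\{x_1,x_2\}$ and $D_i=\{x_1,x_2,p_i\}$ with
$p_1\neq p_2$. Give $\{x_i,p_i\}$ to agent $i$. Every other bundle contains a
chore outside $D_i$, so Lemma~\ref{lem:accept}(b) applies again. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:2n}]
By Lemma~\ref{lem:padding} we may take $m=2n$. One after another, each of the
$n-2$ agents $k\notin\{1,2\}$ sets aside a chore $e_k$ that it finds cheapest
among those still available. Apply Lemma~\ref{lem:initial} to the other $n+2$
chores. We maintain the property that the bundles with more than one chore have
distinct owners who accept them.

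Go through the agents $k\notin\{1,2\}$ in reverse order. Agent $k$ adds $e_k$
to a bundle that it finds cheapest and becomes its owner, replacing the
previous owner if there is one. Every chore in that bundle was available when
$k$ chose $e_k$, so Lemma~\ref{lem:accept}(c) and~(d) show that the property is
maintained. At the end, each bundle without an owner has at most one chore.
Giving these bundles to the agents without a bundle yields an EFX allocation.
\qed
\end{proof}

\section{Seven Chores}
\label{sec:seven}

In this section $n=3$, agent $0$ is arbitrary, and agents $1$ and $2$ are
additive. The letters $i$ and $j$ always denote the two additive agents, in
either order.

Assume, for a contradiction, that we are given a counterexample. By
Lemma~\ref{lem:padding} we may take $m=7$. Being a counterexample is witnessed
by finitely many strict inequalities. After a small perturbation, we may
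therefore assume that each of $c_1$ and $c_2$ gives different costs to
different sets. Let $e_i$ be the cheapest chore of agent $i$.

\subsection{Inserting the Cheapest Chores}
\label{subsec:inserting}

\begin{lemma}[Distinct cheapest chores]
\label{lem:distinct}
We have $e_1\neq e_2$.
\end{lemma}

\begin{proof}
Suppose that $e_1=e_2=e$. Theorem~\ref{thm:2n} gives an EFX allocation $X$ of
$M-e$. Let $Z_i$ be a cheapest bundle of $X$ for agent $i$. If $Z_i=X_i$ for
some $i$, adding $e$ to $X_i$ gives an EFX allocation of $M$. If $Z_1=X_2$ and
$Z_2=X_1$, we swap these bundles and do the same.

Otherwise, by symmetry, $Z_1=X_0$ and $Z_2\in\{X_0,X_1\}$. In the partition
$(X_0+e,X_1,X_2)$, agent $1$ accepts the first two bundles, and agent $2$
accepts the third and one of the first two. Let agent $0$ take a bundle that it
finds cheapest. Whichever it is, the other two can be given to agents $1$ and
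$2$ so that both accept, a contradiction. \qed
\end{proof}

Let $E=\{e_1,e_2\}$ and $K=M\setminus E$. Write $K=\{z,t\}\cup W$, where
$|W|=3$ and
\[
  c_0(z)\geq c_0(t)\geq c_0(w)\qquad\text{for all } w\in W.
\]
Given a partition of $K$ into three nonempty bundles, the \emph{run $(i,j)$}
proceeds as follows. First agent $i$ picks its cheapest bundle and adds $e_i$
to it. Then agent $j$ picks its cheapest bundle in the new partition and adds
$e_j$ to it. Lemma~\ref{lem:accept}(c) and~(d) give three properties of the
resulting partition of $M$.
\begin{itemize}
\item If the agents pick different bundles, each accepts the one it enlarged.
\item If they pick the same bundle $Z$, then $j$ accepts $Z\cup E$.
\item A bundle that nobody picks is still accepted by every agent who accepted
  it before the run.
\end{itemize}

For each additive agent, call its two costliest chores in $K$ its \emph{top
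chores} and its two cheapest chores in $K$ its \emph{bottom chores}.

\begin{lemma}[Top chores]
\label{lem:top}
Both top chores $h$ of agent $i$ satisfy $c_i(h)>c_i(E+z)$. In particular, $z$
is not a top chore of $i$.
\end{lemma}

\begin{proof}
If $c_0(P)\leq c_0(t)$ for every pair $P\subset W$, take the partition
$(\{z\},\{t\},W)$. Otherwise choose a pair $P\subset W$ with $c_0(P)>c_0(t)$
and take $(\{z\},P,(W\setminus P)+t)$. In both cases agent $0$ accepts all
three bundles.

Perform the run $(i,j)$. If the agents picked different bundles, agent $0$
could take the third. So both pick the same bundle $Z$. Agent $i$ then rejects
both other bundles, since otherwise $j$ could take $Z\cup E$, agent $i$ one of
the others, and agent $0$ the last. In particular neither of these bundles is a
singleton, so $Z=\{z\}$ and they are pairs. By Lemma~\ref{lem:accept}(a), the
cheapest bundle for $i$ is now $E+z$. Hence each of the two rejected pairs
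contains a chore that costs $i$ more than $E+z$. \qed
\end{proof}

Call a partition $(T,\{s\},P)$ of $K$ \emph{admissible} if $T$ and $P$ are
pairs and agent $0$ accepts $P$. By Lemma~\ref{lem:accept}(b), this holds if
$P\subset W$ and $s\in\{z,t\}$. It also holds if $T=\{z,t\}$ and $s$ is a
costliest chore of $W$ for agent $0$.

\begin{lemma}[Admissible partitions]
\label{lem:admissible}
Consider the run $(i,j)$ on an admissible partition $(T,\{s\},P)$.
\begin{enumerate}
\item[(a)] Neither agent picks $T$.
\item[(b)] If $i$ accepts $T$ before the run, then some agent picks $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each excluded case we exhibit an EFX allocation. Agent $0$ accepts both
$\{s\}$ and $P$. If exactly one agent picks $T$, agent $0$ takes the bundle
that nobody picked. If both pick $T$, give $T\cup E$ to $j$, $\{s\}$ to $i$,
and $P$ to $0$. This proves (a). If (b) fails, both agents pick $\{s\}$. Then
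give $E+s$ to $j$, $T$ to $i$, and $P$ to $0$. \qed
\end{proof}

\subsection{The Position of the Chore $t$}
\label{subsec:position}

\begin{lemma}
\label{lem:notbottom}
The chore $t$ is not a bottom chore of both additive agents.
\end{lemma}

\begin{proof}
Suppose that it is. Then the top chores of both agents lie in $W$, so every
pair $P\subset W$ contains a top chore of each agent.

Assume first that the bottom chores of some agent $i$ are $t$ and a chore
$w\in W$. Take the admissible partition with $T=\{t,w\}$, $s=z$ and $P=W-w$. By
Lemma~\ref{lem:top}, both agents find $P$ costlier than $E+z$, so nobody picks
$P$ in the run $(i,j)$.

Otherwise both agents have the bottom chores $z$ and $t$. Take an admissible
partition with $T=\{z,t\}$, and let $i=1$. Both agents find $P$ costlier than
$T$, and $T$ does not change during the run by Lemma~\ref{lem:admissible}(a).
Again nobody picks $P$.

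In both cases $T$ consists of the bottom chores of $i$, so $i$ accepts $T$ by
Lemma~\ref{lem:accept}(b). This contradicts Lemma~\ref{lem:admissible}(b).
\qed
\end{proof}

Let $u_i$ be the cheapest chore of $W$ for agent $i$.

\begin{lemma}
\label{lem:transfer}
If $t$ is not a bottom chore of agent $i$, then
\begin{equation}
  c_i(t)<c_i(z)+c_i(u_i),
  \label{eq:t}
\end{equation}
and the top chores of agent $j$ are $t$ and $u_i$.
\end{lemma}

\begin{proof}
For agent $i$, the chore $t$ is among the three costliest in $K$, and $z$ is
not among the two costliest. So $c_i(z)<c_i(t)$. At least two chores of $K$ are
cheaper than $t$, and one of them lies in $W$, so also $c_i(u_i)<c_i(t)$.

Let $T=\{z,u_i\}$ and $P=W-u_i$. The costliest chore of $W$ for agent $i$ lies
in $P$. It is a top chore, because $z$ is not one, and so it costs more than
$z$. The other chore of $P$ costs more than $u_i$. Hence $c_i(T)<c_i(P)$, and
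$i$ accepts $T$ in the admissible partition $(T,\{t\},P)$.

In the run $(i,j)$, agent $i$ does not pick $P$, which is costlier than $T$,
and it does not pick $T$, by Lemma~\ref{lem:admissible}(a). So it picks
$\{t\}$, which proves \eqref{eq:t}. By Lemma~\ref{lem:admissible}(b), agent $j$
picks $P$. The run ends with the bundles
\[
  \{z,u_i\},\qquad\{t,e_i\},\qquad P+e_j .
\]
Agent $i$ accepts the first two, and agent $j$ accepts the third. As there is
no EFX allocation, agent $0$ rejects the first two, and so it accepts the third
by Lemma~\ref{lem:accept}(a). Then agent $j$ must also reject the first two,
since otherwise $i$ and $j$ could share them. Thus $P+e_j$ is the cheapest
bundle for $j$, and each of $\{z,u_i\}$ and $\{t,e_i\}$ contains a chore that
costs $j$ more than $P+e_j$.

Suppose that $P$ contains a top chore $h$ of $j$. By Lemma~\ref{lem:top}, agent
$j$ finds $z$ and $e_i$ cheaper than $h$. So the two chores just found are
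$u_i$ and $t$, and both are costlier than $h$. This is impossible for a top
chore. Hence the top chores of $j$ lie outside $P+z$, so they are $t$ and
$u_i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seven}]
By Lemma~\ref{lem:notbottom}, the hypothesis of Lemma~\ref{lem:transfer} holds
for some agent $i$. Then $t$ is a top chore of $j$, so the hypothesis holds for
$j$ as well. Thus each agent $i\in\{1,2\}$ satisfies \eqref{eq:t} and has the
top chores $t$ and $u_j$. In particular $u_2$ is the costliest chore of $W$ for
agent $1$, so $u_1\neq u_2$.

Write $W=\{u_1,u_2,w\}$, and take the admissible partition with $T=\{z,w\}$,
$s=t$ and $P=\{u_1,u_2\}$. For both agents $i$, Lemma~\ref{lem:top} and
\eqref{eq:t} give
\[
  c_i(P)=c_i(u_j)+c_i(u_i)>c_i(E)+c_i(z)+c_i(u_i)>c_i(E+t).
\]
So nobody picks $P$ in the run $(1,2)$. But agent $1$ accepts $T$, because each
of the other two bundles contains one of its top chores. This contradicts
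Lemma~\ref{lem:admissible}(b), so no counterexample exists. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Arguments for every $m$.}
Our results do not decide whether three additive agents always have an EFX
allocation. They do restrict the potential-function argument that
\cite{Zhang} asks for. By Theorem~\ref{thm:lower}, such an argument must use
more than monotonicity and submodularity for at least two of the agents,
already for seven chores. This rules out a direct translation of the proof for
goods in \cite{AkramiSimpler}.

\paragraph{The next case.}
We do not know whether Theorem~\ref{thm:seven} holds for eight chores. The
proof of Lemma~\ref{lem:distinct}, applied to an allocation from
Theorem~\ref{thm:seven}, settles the instances in which the two additive agents
share a cheapest chore. In the remaining instances $K$ has six chores, so a
partition accepted by agent $0$ need not contain a singleton, and the proof of
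Lemma~\ref{lem:top} no longer applies. We know of no counterexample with three
agents, two of them additive, for any number of chores.

\end{document}
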